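\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tU}{\widetilde{U}}

\title{Optimal control of Markov jump processes with Lipschitz rates: corrections of the ODE limit and sharp error bounds in the number of observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controlled Markov jump processes with a large copy number $N$ are often optimized through their limiting ordinary differential equation (ODE). Zhang, Hartmann and von Kleist proved that the ODE approximates the optimal feedback cost and yields a nearly optimal open loop policy. For density dependent chains whose jumps have a moment of order $\alpha\in(1,2]$, both errors are $\mathcal O(N^{1/\alpha-1})$.

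We correct the ODE by $m-1$ centred Poisson increments and reduce both errors to $\mathcal O(m^{-1/\alpha}N^{1/\alpha-1})$, with a policy that observes the state only $m$ times. We assume a finite horizon, bounded Lipschitz costs, and globally Lipschitz jump rates that are dominated by a sequence with finite $\alpha$-th moment. The control set is arbitrary and the control may act on all rates. For finitely many jump types the error is $\mathcal O((mN)^{-1/2})$. If, in addition, the rates are smooth and bounded away from zero and the costs are semiconcave, a graded grid gives $\mathcal O(m^{-1}N^{-1/2})$ for $m\le N$, both for the value and for the best policy with $m$ observations. Examples show that no choice of $m$ deterministic observation times improves these orders. Versions under local assumptions are also given.
\end{abstract}

\section{Introduction}

Populations of molecules, cells or individuals that change by random discrete events are commonly described by Markov jump processes. When the event rates can be influenced, dynamic programming characterizes the optimal feedback policy. This policy is expensive to compute if the copy number $N$ is large, and it needs a measurement of the state whenever the action is revised. In practice one therefore often optimizes the ODE given by Kurtz's law of large numbers \cite{Kurtz} and applies the result as an open loop policy.

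Zhang, Hartmann and von Kleist \cite{ZHK} justified this procedure for controls that are revised at $K$ fixed stages. Their main finite-horizon theorem compares the optimal feedback cost $U_N$ with the optimal cost $\tU$ of the ODE, and with the cost $J_N(u_0)$ of the optimal ODE policy in the jump process. For density dependent chains whose jumps have a moment of order $\alpha\in(1,2]$, it gives
\begin{equation}\label{old}
 |U_N-\tU|+\big(J_N(u_0)-U_N\big)\le C_K\,N^{1/\alpha-1},
\end{equation}
with a constant that grows with $K$. For $\alpha=2$, no open loop policy achieves a better order in general (Section~\ref{sec-ex}). A smaller error requires some feedback, and the question is how much.

In this article we make \eqref{old} the case $m=1$ of a family of sharp estimates. We divide the horizon into $m$ blocks, follow the ODE within each block, and add a centred Poisson increment between blocks. The associated policies observe the state only at the beginning of each block. There are three results.
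\begin{enumerate}
\item For dominated, globally Lipschitz rates and bounded Lipschitz costs, both errors in \eqref{old} become $\mathcal O(m^{-1/\alpha}N^{1/\alpha-1})$ (Theorem~\ref{thm-lip}). The constants are explicit, and $K$ enters only through the total Lipschitz constant of the stage costs.
\item Suppose further that there are finitely many jump types, that their rates are smooth and bounded away from zero, and that the costs are semiconcave. On a graded grid with $m\le N$, the error of the value and the loss of the best policy with $m$ observations are $\mathcal O(m^{-1}N^{-1/2})$ (Theorem~\ref{thm-smooth}). Thus $\lceil\sqrt N\rceil$ observations give a loss $\mathcal O(N^{-1})$, and $N$ observations give $\mathcal O(N^{-3/2})$.
\item Over these classes of models, neither order can be improved by any policy with $m$ deterministic observation times (Section~\ref{sec-ex}).
\end{enumerate}
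We need no convexity, no uniqueness of the optimal control and no smoothness of the value function. We do ask more of the rates than \cite{ZHK}, where only the drift has to be Lipschitz; see Remark~\ref{rmk-ass}.

The difficulty is that an optimal feedback policy may be discontinuous, may react to single jumps, and may change the intensity of the noise. One cannot simply feed it outdated states. We run it instead on a simulated copy of the process, which replays the noise of the system with a lag. The lag is filled with artificial noise, so the copy is always known one block in advance. Under the smoothness assumptions we mix the artificial noise gradually with the true noise. The policy then cannot tell the two apart, and most of the error cancels in expectation.

\subsection*{Related work}
Deterministic limits of large Markov decision problems were studied by Gast, Gaujal and Le Boudec \cite{GGL}. For agents with finitely many states in continuous time, Cecchin \cite{Cecchin} and B\"auerle and H\"ofer \cite{BH} obtain the rate $N^{-1/2}$ without convexity. Faster rates are known for restless bandits in discrete time, under non-degeneracy \cite{GGY} or through a Gaussian approximation \cite{YWY}. These bandit results fix the number of steps and observe the state at each of them.

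Markov decision processes with rare observations were developed by Winkelmann, Sch\"utte and von Kleist \cite{WSK}. A related question is the cost of holding actions fixed for a time $h$. For diffusions, the bounds $h^{1/6}$ and $h^{1/4}$ are proved in \cite{Krylov,JPR}, and for a fixed finite chain the leading term is identified in \cite{ZO}. We are not aware of earlier sharp estimates that hold jointly in the copy number and the number of observations.

Several of our tools have precedents. The random time change is due to Kurtz \cite{Kurtz,EK}. Our correction step is a variant of tau-leaping \cite{Gillespie}, and coupling jump processes through the minimum of their rates is standard in its analysis \cite{AGK}. Steering a system by a simulated guide goes back to Krasovskii and Subbotin \cite{KS}. Feeding a simulated decision rule from queues of past samples is used for delayed bandit problems in \cite{JGS}, and graded grids are used in discrete hedging \cite{Geiss}.

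\subsection*{Outline}
Section~\ref{sec-setup} defines the control problems and lists the assumptions. Section~\ref{sec-an} constructs the coupling and proves the error bounds. Section~\ref{sec-alg} describes the resulting policies, and Section~\ref{sec-ex} gives the lower bounds. Two technical lemmas are proved in Appendix~\ref{app}.

\section{Mathematical Setup}\label{sec-setup}

We use the model of \cite{ZHK} and add a grid of observation times to it.

\subsection{Controlled Markov jump processes}

\subsubsection*{Jump rates}
Let $\mathbb X$ be a lattice in $\mathbb R^n$, let $\mathbb X_N=N^{-1}\mathbb X$, and let $\cA$ be any nonempty set of actions. Under the action $\nu$, the normalized process $Z$ jumps from $z$ to $z+l$ at rate $f^\nu(z,l)\ge0$, where $l\in\mathbb X_N\setminus\{0\}$. The rates may depend on $N$ and are defined for all $z\in\mathbb R^n$. The drift is
\[
 F^\nu(z)=\sum_l l\,f^\nu(z,l).
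\]

\subsubsection*{Controls}
Fix control stages $0=t_0<\dots<t_K=T$. A \emph{control} is a function $\nu:[0,T)\to\cA$ that is constant on each $[t_j,t_{j+1})$. A \emph{feedback policy} chooses $\nu(t_j)$ as a function of $Z(t_j)$.

Let $\cS$ be a second grid $0=s_0<\dots<s_m=T$, which need not be related to the stages. Its blocks are $I_i=[s_i,s_{i+1})$, with $T$ added to the last block. We write $h_i=s_{i+1}-s_i$ and $H=\max_i h_i$. An \emph{$\cS$-policy} chooses at time $s_i$ the actions for all stages in $I_i$, as a function of $Z(s_i)$ and of the action $a$ in force just before $s_i$. We denote by $\mathcal C_i(a)$ the set of controls on $I_i$ that can result, and by $v^+$ the last action of $v\in\mathcal C_i(a)$. An $\cS$-policy uses $m$ observations, counting the initial state. For $m=1$ it is an open loop policy.

\subsubsection*{Cost functional}
The cost of a path $y$ and a control $\nu$ is
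\[
 \cJ(y,\nu)=\sum_{j=0}^{K-1}r\big(y(t_j),\nu(t_j)\big)+\int_0^T\phi\big(y(t),\nu(t)\big)\,dt+\psi\big(y(T)\big).
\]
We write $c_i(y,\nu)$ for the part incurred during $I_i$, so that $c_{m-1}$ contains the terminal cost. For a policy $u$ and $Z(0)=z\in\mathbb X_N$, put $J_N(z,u)=\E\,\cJ(Z,\nu)$. Let $U_N(z)$ be the infimum over feedback policies and $U_N^\cS(z)$ the infimum over $\cS$-policies. Knowledge of the past does not lower the optimal feedback cost \cite[Section 4.4]{Puterman}, so $U_N\le U_N^\cS$.

\subsection{Corrected limiting process and underlying assumptions}

Given $x\in\mathbb X_N$ and a control $v$ on $I_i$, solve
\begin{equation}\label{ode}
 \dot y(t)=F^{v(t)}(y(t)),\qquad y(s_i)=x,
\end{equation}
and put $\Lambda_l=\int_{I_i}f^{v(t)}(y(t),l)\,dt$. Let $\mathcal P_l$ be independent Poisson variables with means $\Lambda_l$. The ODE on the next block starts from
\[
 x^+=y(s_{i+1}-)+\sum_l l\,(\mathcal P_l-\Lambda_l)=x+\sum_l l\,\mathcal P_l\in\mathbb X_N .
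\]

\subsubsection*{Corrected control value}
Set $\tU_m=0$ and
\begin{equation}\label{bellman}
 \tU_i(x,a)=\inf_{v\in\mathcal C_i(a)}\Big\{c_i(y,v)+\E\,\tU_{i+1}(x^+,v^+)\Big\},\qquad 0\le i<m .
\end{equation}
Since $s_0$ is a stage, $\tU_0$ does not depend on $a$, and we call it $\tU^\cS(x)$. Only $m-1$ corrections affect this value. For $m=1$ it is the value of the deterministic control problem.

An $\cS$-policy is \emph{$\delta$-greedy} if its choice at every $(i,x,a)$ attains the infimum in \eqref{bellman} up to $\delta$. Such policies exist for every $\delta>0$, and for $\delta=0$ if $\cA$ is finite.

\subsubsection*{Standing assumptions}
The first two assumptions are in force throughout, except in Subsection~\ref{sub-local}, where they are localized.

\begin{assumption}\label{a1}
Let $\bar f(l)=\sup_{\nu,z}f^\nu(z,l)$. There are $\alpha\in(1,2]$ and $L\ge0$ such that, for all $z,z'\in\mathbb R^n$ and $\nu\in\cA$,
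\[
 M_N:=\sum_l|l|^\alpha\bar f(l)<\infty,\qquad
 \sum_l|l|\,\big|f^\nu(z,l)-f^\nu(z',l)\big|\le L|z-z'| .
\]
\end{assumption}

\begin{assumption}\label{a2}
The functions $r,\phi,\psi$ are bounded and are Lipschitz in $z$ with constants $L_r,L_\phi,L_\psi$, uniformly in $\nu$.
\end{assumption}

We abbreviate
\[
 L_J=KL_r+TL_\phi+L_\psi,\qquad \varepsilon=(HM_N)^{1/\alpha}.
\]
The next assumption is needed only for the faster rate.

\begin{assumption}\label{a3}
There is a finite set $\mathcal E\subset\mathbb X$ such that $f^\nu(z,k/N)=N\eta^\nu(z,k)$ for $k\in\mathcal E$, and all other rates vanish. Uniformly in $\nu$ and $N$, we have $0<\eta_-\le\eta^\nu\le\eta_+$, and $\nabla_z\eta^\nu$ is bounded and Lipschitz. The costs are semiconcave: for all $z,\nu$ there is a vector $p$ with
\[
 \phi(z+x,\nu)\le\phi(z,\nu)+p\cdot x+S_\phi|x|^2\quad\text{for all }x,
\]
and likewise for $r$ and $\psi$. We put $S_J=KS_r+TS_\phi+S_\psi$.
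\end{assumption}

\begin{remark}\label{rmk-ass}
\begin{enumerate}
\item In \cite{ZHK} the supremum in the moment condition stands outside the sum, and only the limiting drift is Lipschitz. Assumption~\ref{a1} is stronger. It is of the type used in Kurtz's strong approximation theorems \cite{Kurtz}.
\item Assumption~\ref{a1} makes $F^\nu$ Lipschitz with constant $L$. Since the lattice is discrete, it also gives $\sum_l(1+|l|)\bar f(l)<\infty$.
\item Costs with Lipschitz gradients are semiconcave, and so are finite minima of such costs. By Assumption~\ref{a2}, the vector $p$ above satisfies $|p|\le L_\phi$.
\end{enumerate}
\end{remark}

\subsection{Applications}

\subsubsection*{Density dependent Markov chains}
Suppose $f^\nu(z,k/N)=N\eta^\nu(z,k)$ for $k\in\mathbb X$. Assumption~\ref{a1} holds if $\sum_k|k|^\alpha\sup_{\nu,z}\eta^\nu(z,k)$ and $\sup_\nu\sum_k|k|\operatorname{Lip}\eta^\nu(\cdot,k)$ are finite. Then $L$ does not depend on $N$ and $M_N=\mathcal O(N^{1-\alpha})$. On the uniform grid,
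\begin{equation}\label{dd}
 \varepsilon=\mathcal O\big(m^{-1/\alpha}N^{1/\alpha-1}\big).
\end{equation}

\subsubsection*{Chemical reactions}
Consider a finite mass-action network in the classical scaling, with controlled and bounded rate constants. Assumption~\ref{a1} holds with $\alpha=2$ on bounded sets, after replacing the propensity polynomials by their positive parts. If the rate constants are also bounded away from zero, the conditions on the rates in Assumption~\ref{a3} hold for large $N$ on compact subsets of the open positive orthant. Corollary~\ref{cor-local} covers these local situations.

\section{Asymptotic analysis of the optimal control problem}\label{sec-an}

We first show that the corrected ODE can imitate any feedback policy of the jump process (Proposition~\ref{prop-buffer}). We then treat Lipschitz data (Theorem~\ref{thm-lip}) and smooth data (Theorem~\ref{thm-smooth}), and finally localize the assumptions.

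\subsection{Coupling of the jump process and the corrected ODE}

Let $(\cG_t)$ be a filtration. A random control is \emph{planned} if it has countably many possible values and its restriction to each $I_i$ is $\cG_{s_i}$-measurable. A process has \emph{intensities} $f_l(t)$ if it equals $z+\sum_l lR_l(t)$, where the $R_l$ are counting processes without common jumps and each $R_l(t)-\int_0^tf_l\,ds$ is a $\cG$-martingale. Inside intensities, paths and controls are understood as left limits.

For a planned control $\nu$, a \emph{corrected process} is a pair $(X,y)$ such that $X$ has intensities $f^{\nu(t)}(y(t),l)$ and $y$ solves \eqref{ode} on each $I_i$ with $v=\nu$ and $y(s_i)=X(s_i)$.

\begin{lemma}\label{lem-ver}
Let $\nu$ be planned.
\begin{enumerate}
\item If $Z$ has intensities $f^{\nu(t)}(Z(t),l)$, then $\E\,\cJ(Z,\nu)\ge U_N^\cS(z)$.
\item If $(X,y)$ is a corrected process, then $\E\,\cJ(y,\nu)\ge\tU^\cS(z)$. Moreover, $w=X-y$ satisfies, for $t\in I_i$,
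\begin{equation}\label{w}
 \E[w(t)\mid\cG_{s_i}]=0,\qquad \E|w(t)|\le3\varepsilon,\qquad \E|w(t)|^2\le H\sum_l|l|^2\bar f(l).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with the second assertion. The intensities on $I_i$ are $\cG_{s_i}$-measurable. Counting processes with deterministic intensities and no common jumps are independent Poisson processes (Watanabe's theorem, \cite[Chapter II]{Bremaud}). Hence, given $\cG_{s_i}$, the variable $X(s_{i+1})$ has the law of $x^+$. With $a_i$ the action in force before $s_i$, equation \eqref{bellman} gives
\[
 \tU_i(X(s_i),a_i)\le c_i(y,\nu)+\E\big[\tU_{i+1}(X(s_{i+1}),a_{i+1})\mid\cG_{s_i}\big].
\]
Take expectations and sum over $i$. Given $\cG_{s_i}$, we also have $w(t)=\sum_l l\xi_l$ with independent centred Poisson variables $\xi_l$ of variance at most $H\bar f(l)$. Lemma~\ref{lem-mom} gives \eqref{w}.

For the first assertion, note that $U_N^\cS$ is given by the recursion \eqref{bellman} with the jump process in place of $y$ and $x^+$. The total jump rate is bounded, so the martingale problem has a unique solution. Given $\cG_{s_i}$, the process $Z$ on $I_i$ is therefore the Markov jump process under the chosen control, and the same summation applies.
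\end{proof}

\subsubsection*{Thinning}
Let $P_l$ be counting processes without common jumps, with intensities $p_l(t)\le\bar f(l)$ in a filtration $(\cF_t)$. Independently of $\cF_T$, give each of their jumps a uniform mark in $[0,1]$, and take independent unit Poisson random measures $\Pi_l$ on $[0,T]\times[0,\bar f(l)]$. Let $\cG_t$ be generated by $\cF_t$ and by the marks and points up to time $t$.

Given predictable target rates $f_l(t)\le\bar f(l)$, define $R_l$ from $P_l$ as follows. Delete a jump at time $t$ if its mark is below
\[
 q_l(t)=\big(1-f_l(t)/p_l(t)\big)^+ ,
\]
where $q_l=0$ if $p_l=0$. Add a jump for each point $(t,x)$ of $\Pi_l$ with $x<(f_l(t)-p_l(t))^+$. There are finitely many candidate points, which can be processed in order. Hence $f_l$ may depend on the past of $R$.

Deleted and added jumps have $\cG$-intensities $(p_l-f_l)^+$ and $(f_l-p_l)^+$. Thus the $R_l$ have intensities $f_l$, have no common jumps, and satisfy
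\begin{equation}\label{thin}
 \E|R_l(t)-P_l(t)|\le\E\int_0^t|f_l-p_l|\,ds .
\end{equation}

\subsubsection*{The simulated copy}
Fix a feedback policy $u$. Let $Y_l,Y'_l$ be independent unit Poisson processes. The $Y_l$ supply the noise of the system, and the $Y_l'$ supply artificial noise. Let $g_l$ be nondecreasing $1$-Lipschitz functions with $g_l(0)=0$, and put $\chi_l(x)=x-g_l(x)$. Then
\begin{equation}\label{mix}
 \hat Y_l(x)=Y_l(\chi_l(x))+Y_l'(g_l(x))
\end{equation}
are again independent unit Poisson processes. Define $\hat Z$ and its internal clocks $\theta_l$ by
\begin{equation}\label{copy}
 \hat Z(t)=z+\sum_l l\,\hat Y_l(\theta_l(t)),\qquad
 \theta_l(t)=\int_0^tf^{\nu(s)}(\hat Z(s),l)\,ds,
\end{equation}
where $\nu$ is the control obtained by applying $u$ to $\hat Z$. Since $\sum_l\bar f(l)<\infty$, only finitely many Poisson points are involved, and \eqref{copy} is solved uniquely from one jump to the next. Finally, put
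\[
 P_l(t)=Y_l(\theta_l(t)),\qquad B(t)=\sum_l l\,\big(P_l(t)-\hat Y_l(\theta_l(t))\big).
\]

\begin{proposition}\label{prop-buffer}
Suppose there are constants $b_l$ such that, for all $i$ and $l$,
\begin{equation}\label{ahead}
 \theta_l(s_{i+1})-\theta_l(s_i)\le g_l(\theta_l(s_{i+1}))\le b_l .
\end{equation}
Then $\E\,\cJ(\hat Z,\nu)=J_N(z,u)$, and there is a filtration $(\cF_t)$ with the following properties.
\begin{enumerate}
\item The $P_l$ have no common jumps and have $\cF$-intensities $p_l(t)=f^{\nu(t)}(\hat Z(t),l)$.
\item The restriction of $(\hat Z,\nu)$ to $[0,s_{i+1}]$ is $\cF_{s_i}$-measurable.
\item For every $t\le T$,
\[
 \E|B(t)|\le6\Big(\sum_l|l|^\alpha b_l\Big)^{1/\alpha},\qquad \E|B(t)|^2\le4\sum_l|l|^2b_l .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The solution of \eqref{copy} on $[0,t]$ does not change if each $\hat Y_l$ is altered beyond $\theta_l(t)$. By \eqref{mix}, it does not change if $Y_l$ is altered beyond $\chi_l(\theta_l(t))\le\theta_l(t)$ and $Y_l'$ beyond $g_l(\theta_l(t))$. Lemma~\ref{lem-time} therefore applies in three ways:
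\begin{enumerate}
\item[(a)] to the processes $\hat Y_l$ with clocks $\theta_l$;
\item[(b)] to the processes $Y_l,Y_l'$ with clocks $\chi_l(\theta_l),g_l(\theta_l)$;
\item[(c)] to the processes $Y_l$ with clocks $\theta_l$ and initial information $\Xi=(Y_l')_l$.
\end{enumerate}
By (a), $\hat Z$ is the jump process controlled by $u$. Let $(\cF_t)$ be the filtration given by (c). Then the first property holds.

Condition \eqref{ahead} gives $\chi_l(\theta_l(s_{i+1}))\le\theta_l(s_i)$. So the solution on $[0,s_{i+1}]$ is unchanged if every $Y_l$ is stopped at $\theta_l(s_i)$. These stopped paths and the $Y'_l$ are $\cF_{s_i}$-measurable, which proves the second property.

For the third, evaluate all clocks at $t$ and write $B(t)=\sum_l l\beta_l-\sum_l l\beta_l'$, where
\[
 \beta_l=Y_l(\theta_l)-Y_l(\chi_l(\theta_l))-g_l(\theta_l),\qquad
 \beta_l'=Y_l'(g_l(\theta_l))-g_l(\theta_l).
\]
By (b), the $\beta'_l$ are compensated counting processes without common jumps. They are therefore orthogonal, with $\E|\beta_l'|\le2b_l$ and $\E(\beta_l')^2\le b_l$.

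Again by (b), $\chi_l(\theta_l)$ is a stopping time for $Y_l$ when all the other Poisson processes are known from the start. At this stopping time every $\theta_k=\chi_k(\theta_k)+g_k(\theta_k)$ is known, and hence so is every $\beta_k$ with $k\ne l$. By the strong Markov property, the conditional law of $\beta_l$ is centred Poisson with parameter $g_l(\theta_l)\le b_l$. Thus the $\beta_l$ are orthogonal and obey the same moment bounds. Apply Lemma~\ref{lem-mom} to both sums.
\end{proof}

\subsection{Optimal control with Lipschitz data}

The following theorem extends \eqref{old} to any number of observations.

\begin{theorem}\label{thm-lip}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold. For all $N$, all control stages, every grid $\cS$ and every $z\in\mathbb X_N$,
\begin{equation}\label{main1}
 \big|U_N(z)-\tU^\cS(z)\big|\le 9L_Je^{LT}\,(HM_N)^{1/\alpha}.
\end{equation}
Every $\delta$-greedy $\cS$-policy $u^*$ satisfies
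\begin{equation}\label{main2}
 0\le J_N(z,u^*)-U_N(z)\le 12L_Je^{LT}\,(HM_N)^{1/\alpha}+m\delta .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the corrected ODE imitates feedback.} Fix a feedback policy $u$ and take $b_l=H\bar f(l)$ and $g_l(x)=\min\{x,b_l\}$. The increment $\theta_l(s_{i+1})-\theta_l(s_i)$ is at most $b_l$ and at most $\theta_l(s_{i+1})$, so \eqref{ahead} holds. By Proposition~\ref{prop-buffer}, the control $\nu$ of the copy is planned.

Apply the thinning to the $P_l$ with target rates $f_l=f^\nu(y,l)$, where $y$ is restarted at each $s_i$ from $X=z+\sum_l lR_l$. Then $(X,y)$ is a corrected process, and
\[
 y-\hat Z=B-w+\sum_l l\,(R_l-P_l).
\]
Proposition~\ref{prop-buffer}, \eqref{w}, \eqref{thin} and Assumption~\ref{a1} give
\[
 \E|y(t)-\hat Z(t)|\le9\varepsilon+L\int_0^t\E|y(s)-\hat Z(s)|\,ds .
\]
By Gronwall's inequality the left side is at most $9\varepsilon e^{Lt}$. Lemma~\ref{lem-ver} now yields $\tU^\cS(z)\le\E\,\cJ(y,\nu)\le J_N(z,u)+9L_Je^{LT}\varepsilon$. Taking the infimum over $u$,
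\begin{equation}\label{half1}
 \tU^\cS(z)\le U_N(z)+9L_Je^{LT}\varepsilon .
\end{equation}

\emph{Step 2: Lipschitz continuity of $\tU_i$.} Put
\[
 \ell_i=L_r\,\#\{j<K:t_j\in I_i\}+L_\phi h_i+L_\psi\mathbf 1_{\{i=m-1\}},
\]
so that $\sum_i\ell_i=L_J$. Define $\lambda_m=0$ and $\lambda_i=e^{Lh_i}(\ell_i+\lambda_{i+1})$. Then $\lambda_0\le L_Je^{LT}$.

Start \eqref{ode} from $x$ and from $\bar x$ under the same control. The solutions differ by at most $e^{L(t-s_i)}|x-\bar x|$. Poisson variables with means $\Lambda_l$ and $\bar\Lambda_l$ can be coupled at mean distance $|\Lambda_l-\bar\Lambda_l|$, and then
\[
 \E|x^+-\bar x^+|\le|x-\bar x|+\sum_l|l|\,|\Lambda_l-\bar\Lambda_l|\le e^{Lh_i}|x-\bar x| .
\]
Backward induction in \eqref{bellman} shows that $\tU_i(\cdot,a)$ is $\lambda_i$-Lipschitz.

\emph{Step 3: the greedy policy.} Fix $x$ and a control $v$ on $I_i$. Let $X$ start from $x$ with intensities $f^v(y,l)$, and obtain the jump process $Z$ from it by thinning. By \eqref{thin} and \eqref{w},
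\[
 \E|Z(t)-X(t)|\le L\int_{s_i}^t\E|Z-y|\,ds,\qquad \E|Z(t)-y(t)|\le3\varepsilon+\E|Z(t)-X(t)| .
\]
Hence $\E|Z(t)-y(t)|\le3\varepsilon e^{L(t-s_i)}$ on $I_i$, and $\E|Z(s_{i+1})-x^+|\le3\varepsilon(e^{Lh_i}-1)$ with $x^+=X(s_{i+1})$. By Step 2,
\begin{align*}
 &\E\big[c_i(Z,v)+\tU_{i+1}(Z(s_{i+1}),v^+)\big]-c_i(y,v)-\E\,\tU_{i+1}(x^+,v^+)\\
 &\qquad\le3\varepsilon\big(e^{Lh_i}\ell_i+(e^{Lh_i}-1)\lambda_{i+1}\big)=3\varepsilon(\lambda_i-\lambda_{i+1}).
\end{align*}
Apply this with $x=Z(s_i)$ and the control chosen by $u^*$, take expectations and sum over $i$. The result is
\begin{equation}\label{half2}
 U_N(z)\le J_N(z,u^*)\le\tU^\cS(z)+3L_Je^{LT}\varepsilon+m\delta .
\end{equation}
Inequalities \eqref{half1} and \eqref{half2} give \eqref{main2}. Letting $\delta\downarrow0$ gives \eqref{main1}.
\end{proof}

\begin{remark}
For $m=1$, Theorem~\ref{thm-lip} gives the two finite-horizon feedback estimates of \cite{ZHK} under the present assumptions. Replacing $F^\nu$ by a limiting field at uniform distance $\omega_N$, and $z$ by a nearby point $z_0$, adds a term of order $\omega_N+|z-z_0|$ by Gronwall's inequality. For general $m$ the uniform grid gains the factor $m^{-1/\alpha}$, as in \eqref{dd}. If $r=0$, the bounds do not involve $K$, so the competing feedback policy may switch arbitrarily often.
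\end{remark}

\subsection{Optimal control with smooth data}

So far, all artificial noise was placed at the beginning of each clock. Spreading it out doubles the exponent of $m$ for smooth data.

\begin{theorem}\label{thm-smooth}
Suppose Assumptions~\ref{a1}--\ref{a3} hold. Let $1\le m\le N$ and $s_i=T(i/m)^3$. For all control stages and every $z\in\mathbb X_N$,
\begin{equation}\label{main3}
 \big|U_N(z)-\tU^\cS(z)\big|+\big(U_N^\cS(z)-U_N(z)\big)\le\frac{C\,(L_J+S_J)}{m\sqrt N}.
\end{equation}
The constant $C$ depends only on $T$, $\mathcal E$ and the bounds on $\eta^\nu$ in Assumption~\ref{a3}.
\end{theorem}

\begin{proof}
Below, $C$ denotes constants of this kind.

\emph{Step 1: two couplings.} Let $c_0=3\eta_+T^{1/3}\eta_-^{-2/3}$ and use, for every jump type,
\[
 g(x)=\min\big\{x,\ c_0N^{1/3}x^{2/3}/m\big\}.
\]
This function is nondecreasing and $1$-Lipschitz, and $g'(x)\le c_0(N/x)^{1/3}/m$. All clocks are bounded by $x_*=N\eta_+T$, and
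\begin{equation}\label{g}
 g(x_*)\le\frac{CN}{m},\qquad\int_0^{x_*}g'(x)^2\,dx\le\frac{CN}{m^2}.
\end{equation}
We have $h_i\le3T^{1/3}s_{i+1}^{2/3}/m\le 3T/m$ and $\theta_l(s_{i+1})\ge N\eta_-s_{i+1}$. Hence
\[
 \theta_l(s_{i+1})-\theta_l(s_i)\le N\eta_+h_i\le c_0N^{1/3}\theta_l(s_{i+1})^{2/3}/m,
\]
and \eqref{ahead} holds with $b_l=g(x_*)$.

In \emph{coupling I} we fix a feedback policy, construct $\hat Z$ with this $g$, and obtain a corrected process $(X,y)$ by thinning, as in Step 1 of the previous proof. We set
\[
 \zeta=\hat Z,\qquad\Delta=X-\hat Z,\qquad D=y-\hat Z=\Delta-w .
\]
In \emph{coupling II} we start from a corrected process $(X,y)$ whose control is chosen $\delta$-greedily from the states $X(s_i)$, so that $\E\,\cJ(y,\nu)\le\tU^\cS(z)+m\delta$. Let $P_l$ count the jumps of $X$, and let $(\cF_t)$ be its natural filtration. Thinning gives a process $Z$ with intensities $f^\nu(Z,l)$. We set
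\[
 \zeta=y,\qquad\Delta=Z-X,\qquad D=Z-y=\Delta+w,\qquad B=0 .
\]
In both couplings $p_l=f^\nu(\zeta,l)$ and $f_l=f^\nu(\zeta+D,l)$, and the restriction of $(\zeta,\nu)$ to $I_i$ is $\cF_{s_i}$-measurable. We shall prove for both that
\begin{equation}\label{goal}
 \E\,\cJ(\zeta+D,\nu)\le\E\,\cJ(\zeta,\nu)+\frac{C(L_J+S_J)}{m\sqrt N}.
\end{equation}
By Lemma~\ref{lem-ver}, coupling I then bounds $\tU^\cS-U_N$ from above, and coupling II with $\delta\downarrow0$ bounds $U_N^\cS-\tU^\cS$ from above. Since $U_N\le U_N^\cS$, this proves \eqref{main3}.

\emph{Step 2: second moments.} We have
\begin{equation}\label{delta}
 \Delta(t)=B(t)+W(t)+\int_0^t\big(F^\nu(\zeta+D)-F^\nu(\zeta)\big)\,ds,
\end{equation}
where $W(t)=\sum_l l\big(R_l(t)-P_l(t)-\int_0^t(f_l-p_l)\,ds\big)$ is a $\cG$-martingale. Its jumps are the added and deleted ones, so
\[
 \E|W(t)|^2=\sum_l|l|^2\,\E\int_0^t|f_l-p_l|\,ds\le\frac CN\int_0^t\E|D|\,ds\le C\int_0^t\big(N^{-2}+\E|D|^2\big)\,ds .
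\]
By Proposition~\ref{prop-buffer}, \eqref{g} and \eqref{w}, we have $\E|B(t)|^2+\E|w(t)|^2\le C/(mN)$. Gronwall's inequality and $m\le N$ give
\begin{equation}\label{l2}
 \sup_{t\le T}\E|D(t)|^2\le\frac{C}{mN}.
\end{equation}

\emph{Step 3: linearization.} We claim that, for every $t$ and every random vector $\xi$ with $|\xi|\le1$ that is a function of $(\zeta,\nu)$ on $[0,t]$,
\begin{equation}\label{weak}
 \big|\E[\xi\cdot D(t)]\big|\le\frac{C}{m\sqrt N}.
\end{equation}
Applying semiconcavity at the points $\zeta(t)$, we see that \eqref{l2} and \eqref{weak} imply \eqref{goal}.

Let $A(s)$ be the Jacobian of $F^{\nu(s)}$ at $\zeta(s)$. Solve $\dot\Phi=A\Phi$ with $\Phi(0)=\mathrm{Id}$, and put $\Psi=\Phi^{-1}$. Both matrices are bounded by $C$ and are $C$-Lipschitz in time. The integrand in \eqref{delta} equals $A\Delta\pm Aw+\varrho$ with $|\varrho|\le C|D|^2$. All paths have finite variation, so
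\begin{equation}\label{voc}
 D(t)=\pm w(t)+\Phi(t)\Big(\int_0^t\Psi\varrho\,ds\pm\int_0^t\Psi Aw\,ds+\int_0^t\Psi\,dW+\int_0^t\Psi\,dB\Big).
\end{equation}
Put $\xi'=\Phi(t)^{\mathsf T}\xi$, which is bounded by $C$.

If $t\in I_i$, then $\xi$ is $\cG_{s_i}$-measurable, and $\E[\xi\cdot w(t)]=0$ by \eqref{w}. The term with $\varrho$ contributes at most $C/(mN)$ by \eqref{l2}. On each block $I_k$ the matrix $\Psi A$ is $\cG_{s_k}$-measurable. The integrals of $\Psi Aw$ over the sets $I_k\cap[0,t]$ are therefore martingale differences, and
\[
 \E\Big|\int_0^t\Psi Aw\,ds\Big|^2\le C\sum_k h_k^2\,\frac HN\le\frac{C}{m^2N}.
\]
It remains to treat the last two integrals in \eqref{voc}.

\emph{Step 4: the thinning error.} Consider the larger filtration $\cG_s\vee\cF_T$. The marks and the $\Pi_l$ are independent of $\cF_T$. In this filtration the added jumps thus keep their compensator, while the deleted jumps have compensator $\int q_l\,dP_l$. Since $q_lp_l=(p_l-f_l)^+$,
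\[
 W(t)=W^*(t)-\sum_l l\int_0^tq_l\,(dP_l-p_l\,ds),
\]
where $W^*$ is a martingale in the larger filtration. There, $\xi'$ and $\Psi$ are known at time zero, so $\E[\xi'\cdot\int_0^t\Psi\,dW^*]=0$.

The remaining integrals are $\cG$-martingales. The lower bound on the rates gives $q_l(s)\le C|D(s-)|$. By the It\^o isometry and \eqref{l2},
\[
 \E\Big|\int_0^t\Psi l\,q_l\,(dP_l-p_l\,ds)\Big|^2\le\frac CN\sup_s\E|D(s)|^2\le\frac{C}{mN^2}\le\frac{C}{m^2N}.
\]

\emph{Step 5: the artificial noise.} Only coupling I remains. Fix one of the finitely many jump types $l$ and drop its index. The clock $\theta$ has an inverse with Lipschitz constant $1/(N\eta_-)$. Define $\varphi(x)=\Psi(\theta^{-1}(x))\,l$ for $x\le\theta(t)$, and $\varphi(x)=0$ otherwise. The contribution of $l$ to $\int_0^t\Psi\,dB$ is
\[
 Q=\int_0^\infty\varphi\,dY-\int_0^\infty\varphi\,d\hat Y .
\]
Both $\varphi$ and $\xi'$ are functions of the processes $(\hat Y_k)_k$. By \eqref{mix}, $\hat Y$ is the superposition of independent Poisson processes with intensities $\chi'$ and $1-\chi'$. Conditionally on $(\hat Y_k)_k$, a point $x$ of $\hat Y$ therefore comes from the point $\chi(x)$ of $Y$ with probability $\chi'(x)$. Moreover, $\chi$ maps $[0,\infty)$ onto itself, so every point of $Y$ arises in this way and $\int\varphi(\chi(x))\chi'(x)\,dx=\int\varphi\,dx$. It follows that
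\[
 \E[\xi'\cdot Q]=\E\Big[\xi'\cdot\int_0^\infty\varphi^*(x)\,\big(d\hat Y(x)-dx\big)\Big],\qquad
 \varphi^*(x)=\chi'(x)\varphi(\chi(x))-\varphi(x).
\]
The function $\varphi^*$ is bounded and vanishes outside a deterministic bounded interval.

Split the integral at $\theta(t)$. By case (a) in the proof of Proposition~\ref{prop-buffer}, $\theta(t)$ is a stopping time for $\hat Y$ at which $\xi'$ and the whole function $\varphi^*$ are known. By the strong Markov property, the part over $(\theta(t),\infty)$ contributes zero.

For $x\le\theta(t)$, the Lipschitz bounds on $\Psi$ and $\theta^{-1}$ give
\[
 |\varphi^*(x)|\le\frac CN\Big(g'(x)+\frac{g(x)}N\Big).
\]
Since $\chi(x)\le x$, the process $s\mapsto\varphi^*(\theta(s))$, $s\le t$, is predictable for the filtration of case (a). The It\^o isometry and \eqref{g} yield
\[
 \E\Big|\int_0^{\theta(t)}\varphi^*\,(d\hat Y-dx)\Big|^2\le\frac C{N^2}\int_0^{x_*}\Big(g'(x)^2+\frac{g(x)^2}{N^2}\Big)dx\le\frac{C}{m^2N}.
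\]
This proves \eqref{weak} and the theorem.
\end{proof}

\subsection{Local assumptions}\label{sub-local}

As in \cite{ZHK}, it suffices to impose regularity near the ODE trajectories. Suppose that the process does not explode and that
\[
 M_J=K\sup|r|+T\sup|\phi|+\sup|\psi|<\infty .
\]
Impose the other conditions of Assumptions~\ref{a1} and~\ref{a2} only on an open set $\Omega$. Suppose that the uncorrected ODE from $z$ has a solution on $[0,T]$ under every control. Let $\Gamma$ be the set of points visited by these solutions, and assume that its closed $\gamma$-neighbourhood lies in $\Omega$ for some $\gamma>0$.

By mollification, choose a smooth function $\kappa:\mathbb R^n\to[0,1]$ with bounded derivatives that equals $1$ within distance $\gamma/3$ of $\Gamma$ and $0$ beyond distance $2\gamma/3$. The \emph{truncated model} has costs $\kappa r,\kappa\phi,\kappa\psi$ and rates $\kappa f^\nu$. If Assumption~\ref{a3} holds on $\Omega$, we use the rates $N(\kappa\eta^\nu+(1-\kappa)\eta_-)$ instead.

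\begin{corollary}\label{cor-local}
In this setting, compute $\tU^\cS$ and the $\delta$-greedy policy $u^*$ from the truncated model. Then, for the original process,
\[
 \big|U_N(z)-\tU^\cS(z)\big|+\big(J_N(z,u^*)-U_N(z)\big)\le C\big((HM_N)^{1/\alpha}+M_N\big)+m\delta .
\]
If Assumption~\ref{a3} holds on $\Omega$, $m\le N$ and $s_i=T(i/m)^3$, then the left side of \eqref{main3} is at most $C/(m\sqrt N)$. The constants depend on those of the respective theorem and on $n$, $\gamma$, $M_J$ and $\sum_l|l|\bar f(l)$.
\end{corollary}

\begin{proof}
By the product rule, the truncated model satisfies the global assumptions with constants of the stated kind. Under any policy, the two models can be coupled to agree until $Z$ leaves the $\gamma/3$-neighbourhood of $\Gamma$. Their costs thus differ by at most $2M_J$ times the probability of this event.

In the truncated model let $V(t)=Z(t)-z-\int_0^tF^\nu(Z)\,ds$, and compare $Z$ pathwise with the ODE solution under the realized control. By Gronwall's inequality, an exit requires $\sup_t|V(t)|\ge\lambda$, where $\lambda=\gamma e^{-LT}/3$ and $L$ refers to the truncated model. Split the martingale $V$ into jumps with $|l|\le\lambda$ and jumps with $|l|>\lambda$. Doob's inequalities in $L^2$ and $L^1$ give
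\[
 \mathbf P\big(\sup_t|V(t)|\ge\lambda\big)\le\frac{4T}{\lambda^2}\sum_{|l|\le\lambda}|l|^2\bar f(l)+\frac{4T}\lambda\sum_{|l|>\lambda}|l|\bar f(l)\le\frac{4TM_N}{\lambda^{\alpha}} .
\]
Under Assumption~\ref{a3}, the jumps have size at most $C/N$ and total rate at most $CN$. The Burkholder--Davis--Gundy inequality then gives $\E\sup_t|V(t)|^4\le CN^{-2}$, so the exit probability is at most $CN^{-2}\le C/(m\sqrt N)$. Now apply Theorems~\ref{thm-lip} and~\ref{thm-smooth} to the truncated model.
\end{proof}

For density dependent chains, $\sum_l|l|\bar f(l)$ is bounded in $N$. If also $\alpha=2$, the additional term $M_N=\mathcal O(1/N)$ does not affect the order $(mN)^{-1/2}$ as long as $m\le N$.

\section{Algorithms}\label{sec-alg}

The proofs lead to two policies. Both rest on the $m$ backward steps \eqref{bellman}. Each step is a deterministic control problem on one block, with a terminal cost that depends on the integrated rates $\Lambda_l$ and on the last action. The functions $\tU_i$ still live on the lattice, and we make no claim about the cost of computing them.

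\subsubsection*{Greedy policy}
At time $s_i$, measure $Z(s_i)$ and apply a $\delta$-minimizer of \eqref{bellman} for this state. The loss is bounded by \eqref{main2}.

\subsubsection*{Tracking policy}
Keep an internal state $X(s_i)$, starting from $z$, and apply on $I_i$ a $\delta$-minimizer of \eqref{bellman} for the internal state. After measuring $Z(s_{i+1})$, draw $X(s_{i+1})$ from its conditional law in coupling II, given $X(s_i)$, $Z(s_i)$, $Z(s_{i+1})$ and the control used. The resulting states and controls have the same joint law as in that coupling, so the expected cost is the same. Under the hypotheses of Theorem~\ref{thm-smooth}, this randomized policy uses $m$ observations and loses at most $C(L_J+S_J)/(m\sqrt N)+m\delta$.

\section{Examples}\label{sec-ex}

Two examples show that the orders are sharp. In both, $n=1$, $T=1$, $z=0$, $r=\psi=0$ and $t_j=j/K$. The process jumps by $+\mu$ and by $-\mu$, each at rate $\rho$, whatever the action. The grid $\cS$ is an arbitrary grid with $m$ blocks.

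\subsection{Tracking a random walk}

Let $\cA=\mathbb R$ and $\phi(z,\nu)=\min\{|z-\nu|,1\}$. Then $L=0$, $L_J=1$ and $M_N=2\rho\mu^\alpha$.

\begin{proposition}
Suppose $\mu^2\rho\le m\le\rho$. If $K\ge512m$, then
\[
 U_N^\cS(0)-U_N(0)\ge\tfrac1{16}\,\mu\sqrt{\rho/m}.
\]
If $K=m$ and $s_i=t_i$, then $U_N(0)-\tU^\cS(0)\ge\frac18\mu\sqrt{\rho/m}$.
\end{proposition}

\begin{proof}
Choose $\sigma$ with $\mu/\sigma\in(0,\pi/2]$ and $1-\cos(\mu/\sigma)=m/\rho$. Since $x^2/4\le1-\cos x\le x^2/2$ on $[0,\pi/2]$, we have $\frac12\mu\sqrt{\rho/m}\le\sigma\le1$. Thus
\[
 \min\{|x|,1\}\ge\frac\sigma2\big(1-\cos(x/\sigma)\big).
\]
Under an $\cS$-policy, the action at time $t\in I_i$ is determined by the path up to $s_i$. The increment $Z(t)-Z(s_i)$ is independent of this path, and its characteristic function at $1/\sigma$ equals $e^{-2m(t-s_i)}$. Hence
\[
 U_N^\cS(0)\ge\frac\sigma2\Big(1-\sum_i\int_{I_i}e^{-2m(t-s_i)}\,dt\Big)\ge\frac\sigma4\ge\frac18\mu\sqrt{\rho/m}.
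\]
The feedback $\nu(t_j)=Z(t_j)$ costs at most $\mu\sqrt{2\rho/K}$, which proves the first claim. In the second case $U_N=U_N^\cS$, while $\tU^\cS=0$ because the drift vanishes.
\end{proof}

With $\mu=1/N$ and $\rho=N$ this is one fixed density dependent model, and the lower bound is $\frac1{16}(mN)^{-1/2}$ for all $m\le N$. For general $\alpha$, take a model depending on $m$, with $\rho=m$ and any lattice step $\mu\le1$. The lower bound is then at least $\frac1{32}(M_N/m)^{1/\alpha}$. So Theorem~\ref{thm-lip} with the uniform grid is sharp up to a constant factor.

\subsection{A smooth problem with two actions}

Let $\mu=1/N$, $\rho=N$, $\cA=\{-1,1\}$ and $\phi(z,\nu)=\nu\sin z$. Assumptions~\ref{a1}--\ref{a3} hold.

\begin{proposition}
If $N\ge100$ and $K\ge80m$, then
\[
 \min\big\{U_N^\cS(0),\tU^\cS(0)\big\}-U_N(0)\ge\frac1{40\,m\sqrt N}.
\]
\end{proposition}

\begin{proof}
The generator $\mathcal L$ satisfies $\mathcal L\sin=-b\sin$, where $b=2N(1-\cos(1/N))\le1/N$. The triangle inequality gives $\mathcal L|\sin|\ge-b|\sin|$, and $\mathcal L|\sin|(0)=2N\sin(1/N)\ge1$. Let $G(t)=\E|\sin Z(t)|\le\sqrt{2/N}$. Fourier inversion gives
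\[
 \mathbf P(Z(t)=0)=\frac1\pi\int_0^\pi e^{-2Nt(1-\cos x)}\,dx\ge\frac1{e\pi\sqrt N}.
\]
Therefore $G'(t)\ge\mathbf P(Z(t)=0)-bG(t)\ge1/(10\sqrt N)$ on $[0,1]$.

Under an $\cS$-policy, the expected running cost at $t\in I_i$ equals $e^{-b(t-s_i)}\E[\nu(t)\sin Z(s_i)]\ge-G(s_i)$. The same lower bound holds for the corrected ODE, because $y(t)=X(s_i)$ has the law of $Z(s_i)$. Both values are thus at least
\[
 -\sum_ih_iG(s_i)\ge-\int_0^1G\,dt+\frac1{20\sqrt N}\sum_ih_i^2\ge-\int_0^1G\,dt+\frac1{20\,m\sqrt N}.
\]
The feedback that gives $\nu(t_j)$ the sign opposite to $\sin Z(t_j)$ costs at most
\[
 -\Big(1-\frac bK\Big)\frac1K\sum_{j<K}G(t_j)\le-\int_0^1G\,dt+\frac{(1+b)G(1)}K\le-\int_0^1G\,dt+\frac2{K\sqrt N}.
\]
Subtracting the two bounds proves the claim.
\end{proof}

\section{Conclusions and future directions}

The ODE approximation of a controlled jump process is the first member of a family of approximations with $m-1$ Poisson corrections. For density dependent chains with finitely many jump types and $m\le N$, the worst-case loss from using $m$ deterministic observation times has order $(mN)^{-1/2}$ under Assumptions~\ref{a1} and~\ref{a2}. It has order $m^{-1}N^{-1/2}$ when Assumption~\ref{a3} is added. The corrected ODE approximates the optimal feedback cost with the same orders.

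Several questions remain open. The proof of Theorem~\ref{thm-smooth} uses the lower bound on the rates, so it does not cover controls that switch a reaction off completely. We have not shown that the greedy policy attains the faster rate. Our lower bounds concern deterministic observation times, and times chosen from earlier measurements may do better in particular models. Finally, we do not know how much of the gain in $m$ survives when only the drift is Lipschitz.

\appendix
\section{Two technical lemmas}\label{app}

\begin{lemma}\label{lem-mom}
Let $\xi_l$ be pairwise orthogonal real random variables with $\E|\xi_l|\le2b_l$ and $\E\xi_l^2\le b_l$. Suppose $b=\sum_l|l|^\alpha b_l<\infty$ for some $\alpha\in(1,2]$. Then
\[
 \E\Big|\sum_l l\xi_l\Big|\le3b^{1/\alpha},\qquad\E\Big|\sum_l l\xi_l\Big|^2\le\sum_l|l|^2b_l .
\]
\end{lemma}

\begin{proof}
The second bound follows from orthogonality. For the first, assume $b>0$ and split the sum at $|l|=\lambda:=b^{1/\alpha}$. The mean is at most
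\[
 \Big(\sum_{|l|\le\lambda}|l|^2b_l\Big)^{1/2}+2\sum_{|l|>\lambda}|l|b_l\le(\lambda^{2-\alpha}b)^{1/2}+2\lambda^{1-\alpha}b=3\lambda .\qedhere
\]
\end{proof}

The second lemma is a form of the multiparameter time change of \cite[Chapter 6]{EK}. We prove the version that we use.

\begin{lemma}\label{lem-time}
Let $(Y_k)$ be countably many independent unit Poisson processes, independent of a random element $\Xi$. Let the clocks $\tau_k$ be continuous and nondecreasing on $[0,T]$, with $\tau_k(0)=0$ and each $\tau_k(T)$ bounded. Suppose they are given by a measurable function of $\Xi$ and the paths $(Y_k)$ that is also defined for stopped paths. Suppose further that, for every $t$, the clocks on $[0,t]$ do not change when each $Y_k$ is altered beyond $\tau_k(t)$. Put
\begin{align*}
 \cF_t&=\sigma\big(\Xi,\ \tau_k(s),\ Y_k(\cdot\wedge\tau_k(s)):\ s\le t,\ \text{all }k\big),\\
 \cH^k_x&=\sigma\big(\Xi,\ Y_k(\cdot\wedge x),\ Y_j:\ j\ne k\big).
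\end{align*}
Then $\tau_k(t)$ is an $\cH^k$-stopping time and $\cF_t\subseteq\cH^k_{\tau_k(t)}$. The processes $Y_k(\tau_k(t))-\tau_k(t)$ are $\cF$-martingales without common jumps.
\end{lemma}

\begin{proof}
Let $\tau^*$ be the clocks obtained when $Y_k$ is replaced by $Y_k(\cdot\wedge x)$. They are $\cH_x^k$-measurable. Applying the hypothesis to each of the two inputs shows that $\{\tau_k(t)\le x\}=\{\tau_k^*(t)\le x\}$, and that $\tau=\tau^*$ on $[0,t]$ on this event. This proves the first two assertions.

By optional sampling, $Y_k(\tau_k(t))-\tau_k(t)$ is a martingale for the filtration $(\cH^k_{\tau_k(t)})_t$. It is adapted to the smaller filtration $(\cF_t)$, so it is an $\cF$-martingale.

For $j\ne k$, the path $Y_j$ is known at time zero in the larger filtration, and $\tau_j$ is continuous and adapted. Hence $Y_j(\tau_j(t))$ is predictable there, and so is the indicator $\iota(t)$ of its jump times. The expected number of common jumps is
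\[
 \E\int_0^T\iota(t)\,dY_k(\tau_k(t))=\E\int_0^T\iota(t)\,d\tau_k(t)=0 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{AGK} D.~F. Anderson, A. Ganguly and T.~G. Kurtz, \emph{Error analysis of tau-leap simulation methods}, Ann. Appl. Probab. 21 (2011).
\bibitem{BH} N. B\"auerle and S. H\"ofer, \emph{Continuous-time mean field Markov decision models}, arXiv:2307.01575.
\bibitem{Bremaud} P. Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}, Springer, 1981.
\bibitem{Cecchin} A. Cecchin, \emph{Finite state $N$-agent and mean field control problems}, arXiv:2010.11569.
\bibitem{EK} S.~N. Ethier and T.~G. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.
\bibitem{GGL} N. Gast, B. Gaujal and J.-Y. Le Boudec, \emph{Mean field for Markov decision processes: from discrete to continuous optimization}, IEEE Trans. Automat. Control 57 (2012).
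\bibitem{GGY} N. Gast, B. Gaujal and C. Yan, \emph{Linear program-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality}, Math. Oper. Res. 49 (2024).
\bibitem{Geiss} S. Geiss, \emph{Quantitative approximation of certain stochastic integrals}, Stoch. Stoch. Rep. 73 (2002).
\bibitem{Gillespie} D.~T. Gillespie, \emph{Approximate accelerated stochastic simulation of chemically reacting systems}, J. Chem. Phys. 115 (2001).
\bibitem{JPR} E.~R. Jakobsen, A. Picarelli and C. Reisinger, \emph{Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems}, arXiv:1901.01193.
\bibitem{JGS} P. Joulani, A. Gy\"orgy and C. Szepesv\'ari, \emph{Online learning under delayed feedback}, Proc. ICML, 2013.
\bibitem{KS} N.~N. Krasovskii and A.~I. Subbotin, \emph{Game-Theoretical Control Problems}, Springer, 1988.
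\bibitem{Krylov} N.~V. Krylov, \emph{Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies}, Electron. J. Probab. 4 (1999).
\bibitem{Kurtz} T.~G. Kurtz, \emph{Strong approximation theorems for density dependent Markov chains}, Stochastic Process. Appl. 6 (1978).
\bibitem{Puterman} M.~L. Puterman, \emph{Markov Decision Processes}, Wiley, 1994.
\bibitem{WSK} S. Winkelmann, C. Sch\"utte and M. von Kleist, \emph{Markov control processes with rare state observation: theory and application to treatment scheduling in HIV-1}, Commun. Math. Sci. 12 (2014).
\bibitem{YWY} C. Yan, W. Wang and L. Ying, \emph{Achieving $\tilde{\mathcal O}(1/N)$ optimality gap in restless bandits through Gaussian approximation}, arXiv:2410.15003.
\bibitem{ZHK} W. Zhang, C. Hartmann and M. von Kleist, \emph{Optimal control of Markov jump processes: asymptotic analysis, algorithms and applications to the modelling of chemical reaction systems}, arXiv:1512.00216.
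\bibitem{ZO} T. Zhong and Y. Ouyang, \emph{The optimal cost of holding actions fixed in jump control}, arXiv:2605.24878.
\end{thebibliography}

\end{document}
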